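# A Short Proof of the Linear Network Coding Bounds for the Smart Repeater with Broadcast Erasure Channels

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the smart repeater network, a source sends two independent packet streams to two destinations with the help of a relay. Either the source or the relay transmits in each slot, erasures are i.i.d. over time, and the reception status is fed back after every slot. Han and Wang bounded the linear network coding (LNC) capacity region of this network from both sides by linear programs. Their inner bound rests on a long case analysis of what each node has and has not received.

We give a short, self-contained proof of their general inner bound, for every erasure distribution and every finite field. Each queue is described by membership in a single subspace, and decodability follows from one span invariant. Three brief arguments then cover all coding operations. We also prove their outer bound for linear codes, with one misprinted index corrected, and without the computer enumeration of coding types.

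## I. Introduction

Relays extend the reach of a wireless downlink, and network coding turns overheard packets into throughput. Both effects can be studied by modeling each transmitter as the input of a broadcast packet erasure channel. In this model the single-multicast capacity is known [2]. For two unicast flows with feedback and no relay, XORing overheard packets achieves capacity [3]. Channels with several inputs or with varying quality call for further operations, which mix packets before anyone has overheard them [4]–[6].

Han and Wang [1] added a relay to the two-flow problem and called the result the *smart repeater* network. They gave an outer bound on its LNC capacity region [1, Prop. 1], an inner bound aimed at strong relays [1, Prop. 2], and a general inner bound [1, Prop. 3]. They found numerically that the bounds nearly meet.

Most of their proof concerns the inner bounds. It specifies the format of the packets in each queue, the nodes that know them, the nodes that do not, and the nodes that have received no mixture involving them. These properties are then checked separately for 21 operations [1, Sec. IV-B, Apps. B and C]. We know of no other proof.

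**Contributions:** We reprove all three propositions, with the readings of the printed statements explained in Appendix B. The simplification comes from recording only what the nodes *do* know. Each destination keeps a list of vectors whose delivery would let it decode, and each queue is tied to one subspace that can only grow. This has three consequences.

- Packet formats and conditions of non-reception disappear. A destination just exchanges one listed vector for an equivalent one.
- Two queues of [1] merge, and another serves only as a stand-in for other queues. The operations fall into three families, each verified by a few lines of linear algebra.
- The zero vector is a valid entry of every queue. Padding with zeros yields an explicit schedule, even though the queues feed one another in cycles.

The linear programs and the coding operations are those of [1]. So is the rank-counting argument for the outer bound, which follows the method of [4]. There we only replace the computer search and supply the limiting step. Span invariants of the kind we use appear, for broadcast channels without a relay, in Wang's packet evolution scheme [7] and in the token analysis of [8]. Dummy packets and a final clean-up phase are used in [6], and similar guards against empty queues are familiar from processing networks [9], [10]. Our proofs invoke none of these results.

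## II. Problem Definition and Notation

### A. The Smart Repeater Network

Source $s$ holds $nR_i$ packets for destination $d_i$, $i=1,2$. We ignore the rounding of $nR_i$. Packets are symbols of an arbitrary finite field. A linear combination of packets is identified with its coding vector in $\Omega=\Omega_1\oplus\Omega_2$, where $\Omega_i$ is spanned by the $nR_i$ unit vectors of flow $i$.

In each of $n$ slots, either $s$ or the relay $r$ sends a vector. A random subset of $\{d_1,d_2,r\}$ hears $s$, and a random subset of $\{d_1,d_2\}$ hears $r$. These *reception statuses* are i.i.d. over time and may be arbitrarily correlated within a slot. The transmitter and its vector are chosen as functions of the earlier statuses, and all nodes know the coding vectors.

The *knowledge spaces* $K_1,K_2,K_r$ are the spans of the vectors heard so far by $d_1,d_2,r$. The source may send any vector of $\Omega$, and the relay any vector of $K_r$.

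**Definition 1.** A pair $(R_1,R_2)$ is *LNC-achievable* if, for every $\epsilon>0$, there are schemes with arbitrarily large $n$ that end with $\Pr(\Omega_i\subseteq K_i)>1-\epsilon$ for $i=1,2$. The *LNC capacity region* is the closure of the set of such pairs.

### B. Notation for Reception Events

For a transmitter $h\in\{s,r\}$, we write $p_h(\cdot)$ for the probability of a reception event. A node's name means that it hears, a bar negates, juxtaposition means "and", and a comma means "or". Thus $p_s(d_1d_2,\bar d_1r)$ is the probability that both destinations hear $s$, or that $r$ hears $s$ and $d_1$ does not.

Throughout, $(i,j)$ ranges over $(1,2)$ and $(2,1)$, and sums over $h$ range over $\{s,r\}$.

## III. LNC Capacity Outer Bound

Consider the subspaces

$$
\begin{gathered}
V_1=K_1,\quad V_2=K_2,\quad V_3=K_1+\Omega_1,\quad V_4=K_2+\Omega_2,\\
V_5=K_1+K_2,\quad V_6=K_1+K_2+\Omega_1,\quad V_7=K_1+K_2+\Omega_2,\\
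V_{l+7}=V_l+K_r\ \ (1\le l\le 7),\qquad V_{15}=K_r .
\end{gathered}
$$

The *type* of a vector $c$ is the string $\mathbf b\in\{0,1\}^{15}$ with $b_l=1$ exactly when $c\in V_l$. Call a string *monotone* if $b_l\le b_m$ whenever every summand of $V_l$ is a summand of $V_m$. Every type is monotone.

Let $\mathcal F_s$ be the set of monotone strings, and $\mathcal F_r$ the subset with $b_{15}=1$. These are the 154 and 18 strings obtained by computer in [1]; see Appendix A.

Let $H_l$ be the set of nodes whose knowledge spaces are summands of $V_l$, and let $p_h(H_l)$ be the probability that some node of $H_l$ hears $h$. Put $\rho_l=R_k$ if $\Omega_k$ is a summand of $V_l$, and $\rho_l=0$ if neither $\Omega_1$ nor $\Omega_2$ is.

**Proposition 1** ([1, Prop. 1], with one index corrected). *If $(R_1,R_2)$ lies in the LNC capacity region, then there are non-negative $x^{(h)}_{\mathbf b}$, for $h\in\{s,r\}$ and $\mathbf b\in\mathcal F_h$, and non-negative $y_1,\dots,y_{14}$ satisfying the following conditions.*

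• Group 1 (time sharing):
$$\sum_h\sum_{\mathbf b\in\mathcal F_h}x^{(h)}_{\mathbf b}\le1. \tag{1}$$

• Group 2 (rank conversion): for $1\le l\le14$,
$$y_l=\rho_l+\sum_h\ \sum_{\mathbf b\in\mathcal F_h:\,b_l=0}x^{(h)}_{\mathbf b}\,p_h(H_l). \tag{2}$$
The relay contributes no terms when $l\ge8$.

• Group 3 (decodability):
$$
\begin{gathered}
y_1=y_3,\quad y_2=y_4,\quad y_8=y_{10},\quad y_9=y_{11},\\
y_5=y_6=y_7=y_{12}=y_{13}=y_{14}=R_1+R_2 .
\end{gathered}\tag{3}
$$

*Proof.* Take a scheme as in Definition 1. Let $x^{(h)}_{\mathbf b}$ be the expected fraction of slots in which $h$ sends a vector of type $\mathbf b$. Then (1) holds. Define $y_l$ by (2).

The dimension of $V_l$ starts at $n\rho_l$. It grows by one exactly when a vector with $b_l=0$ is heard by a node of $H_l$. The transmitter and the type depend only on the past, so $ny_l$ is the expected final dimension of $V_l$.

With probability above $1-2\epsilon$, both destinations decode. In that case $V_1=V_3$, $V_2=V_4$, $V_8=V_{10}$ and $V_9=V_{11}$, and each of $V_5,V_6,V_7,V_{12},V_{13},V_{14}$ equals $\Omega$. Hence each equality in (3) holds to within $2\epsilon(R_1+R_2)$.

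The $x$-variables lie in a compact set, so a subsequential limit as $\epsilon\to0$ satisfies (1)–(3). A second such limit extends the conclusion to the closure of the achievable set. ∎

## IV. LNC Capacity Inner Bound

### A. The General Inner Bound

We keep the variable names of [1]. There are 44 non-negative variables, each the frequency of one coding operation:

- $s^i_{\rm UC},\ s^i_{\rm PM1},\ s^i_{\rm PM2},\ s^i_{\rm RC},\ s^i_{\rm DX},\ s^{(i)}_{\rm DX}$, and $s^i_{{\rm SX};l}$ for $l=1,2,3$;
- $s_{{\rm CX};l}$ for $l=1,\dots,8$;
- $w^{h,i}_{\rm UC},\ w^{h,(i)}_{\rm DT},\ w^{h,[i]}_{\rm DT},\ w^h_{\rm RC},\ w^h_{\rm XT},\ w^h_{\rm CX}$ for $h\in\{s,r\}$.

The source performs the $s$-operations, and node $h$ performs the $w^h$-operations. Let $\tau$ be the sum of all 44 variables.

**Proposition 2** ([1, Props. 2 and 3]). *Fix any erasure distribution and any finite field. If the conditions below hold for both pairs $(i,j)$, then $(R_1,R_2)$ lies in the LNC capacity region. If moreover $\tau<1$, then $(R_1,R_2)$ is itself LNC-achievable.*

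• Group 1 (time sharing): $\tau\le1$.

• Group 2 (new packets):
$$R_i\ge(s^i_{\rm UC}+s^i_{\rm PM1})\,p_s(d_i,d_j,r). \tag{E}$$

• Group 3 (mixing):
$$
\begin{aligned}
(s^i_{\rm UC}+s^i_{\rm PM1})\,p_s(\bar d_i\bar d_jr)\ge{}&(s^j_{\rm PM1}+s^i_{\rm PM2}+s^i_{{\rm SX};1}+s^i_{{\rm SX};2})\,p_s(d_i,d_j)\\
&+\sum_h w^{h,i}_{\rm UC}\,p_h(d_i,d_j),
\end{aligned}\tag{A}
$$
$$s^i_{\rm PM1}\,p_s(\bar d_id_j\bar r)\ge s^i_{\rm RC}\,p_s(d_i,d_j,r), \tag{B}$$
$$
\sum_{(i,j)}\Big[s^i_{\rm PM1}\,p_s(d_i,d_jr)+s^i_{\rm PM2}\,p_s(\bar d_id_j)+s^i_{\rm RC}\,p_s(\bar d_i\bar d_jr)\Big]\ge\sum_h w^h_{\rm RC}\,p_h(d_1,d_2). \tag{M}
$$

• Group 4 (XOR at the source):
$$
\begin{aligned}
(s^i_{\rm UC}+s^i_{\rm RC})\,p_s(\bar d_id_j\bar r)\ge\big(&s^j_{\rm PM2}+s^i_{\rm DX}+s_{{\rm CX};1}+s_{{\rm CX};1+i}\\
&+s_{{\rm CX};4+i}+s^i_{{\rm SX};1}+s^i_{{\rm SX};3}\big)\,p_s(d_i,r),
\end{aligned}\tag{S}
$$
$$
\begin{aligned}
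&s^j_{\rm RC}\,p_s(\bar d_id_j\bar r)+s^i_{{\rm SX};1}\,p_s(d_i\bar d_j\bar r)\\
&\quad\ge(s^{(i)}_{\rm DX}+s_{{\rm CX};1+j}+s_{{\rm CX};4}+s_{{\rm CX};6+i})\,p_s(d_i,r)+\sum_h w^{h,(i)}_{\rm DT}\,p_h(d_i,d_j)\\
&\qquad+s^i_{{\rm SX};2}\,p_s(d_id_j,r)+s^i_{{\rm SX};3}\,p_s(d_ir,d_j).
\end{aligned}\tag{T}
$$

• Group 5 (XOR at either transmitter):
$$\sum_{l=1}^4s_{{\rm CX};l}\,p_s(\bar d_1\bar d_2r)\ge\sum_h w^h_{\rm XT}\,p_h(d_1,d_2), \tag{X0}$$
$$
\begin{aligned}
&s^j_{\rm PM2}\,p_s(d_id_j,\bar d_ir)+\Big(s^i_{\rm UC}+s^1_{\rm RC}+s^2_{\rm RC}+\sum_{l=1}^4s_{{\rm CX};l}\Big)p_s(\bar d_id_jr)\\
&+(s_{{\rm CX};4+i}+s_{{\rm CX};6+i}+s^i_{\rm DX}+s^{(i)}_{\rm DX})\,p_s(\bar d_ir)\\
&+\sum_{l=1}^3s^i_{{\rm SX};l}\big(p_s(d_j)+p_s(r)-p_s(d_id_jr)\big)\\
&+\sum_h(w^{h,i}_{\rm UC}+w^{h,(i)}_{\rm DT}+w^h_{\rm RC}+w^h_{\rm XT})\,p_h(\bar d_id_j)\\
&\quad\ge(s_{{\rm CX};4+j}+s_{{\rm CX};6+j})\,p_s(d_i)+\sum_h(w^h_{\rm CX}+w^{h,[i]}_{\rm DT})\,p_h(d_i).
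\end{aligned}\tag{X}
$$

• Group 6 (decodability):
$$
\begin{aligned}
&\Big(s^i_{\rm UC}+s^i_{\rm PM2}+s^1_{\rm RC}+s^2_{\rm RC}+s^i_{\rm DX}+s^{(i)}_{\rm DX}+\sum_{l=1}^8s_{{\rm CX};l}+\sum_{l=1}^3s^i_{{\rm SX};l}\Big)p_s(d_i)\\
&+\sum_h(w^{h,i}_{\rm UC}+w^{h,(i)}_{\rm DT}+w^{h,[i]}_{\rm DT}+w^h_{\rm RC}+w^h_{\rm XT}+w^h_{\rm CX})\,p_h(d_i)\ge R_i .
\end{aligned}\tag{D}
$$

This is the linear program of [1, Prop. 3], with its two slack variables $t_s,t_r$ eliminated. The bound of [1, Prop. 2] is the special case in which $\tau<1$ and all $s^i_{{\rm SX};l}$ and $w^s$-variables vanish. Condition (D) is printed in [1] with $s^j_{\rm PM2}$ in place of $s^i_{\rm PM2}$. Appendix B shows that Proposition 2 covers that version too.

### B. The Queues and Their Invariance

We store vectors in the 13 queues of Table I. Each entry is a *request* of one destination or of both, and requests are counted with multiplicity. We maintain two properties.

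- **(I1)** Every entry lies in the subspace assigned to its queue.
- **(I2)** For $i=1,2$, the space $\Omega_i$ is contained in $K_i+\operatorname{span}\{\text{requests of }d_i\}$.

Knowledge spaces only grow, so a reception never destroys either property. The following moves also preserve (I2).

- Destination $d_i$ may *drop* a request that lies in $K_i$. It may also drop one of two requests whose sum lies in $K_i$.
- Destination $d_i$ may *exchange* a request $x$ for $y$ if $x+y$ or $x-y$ lies in $K_i$.

**Table I. The queues.**

| Queue | Requested by | Subspace | An operand departs on the event |
|---|---|---|---|
| $\mathsf E_i$ | $d_i$ | $\Omega$ | $(d_i,d_j,r)$ |
| $\mathsf A_i$ | $d_i$ | $K_r$ | $(d_i,d_j)$ |
| $\mathsf S_i$ | $d_i$ | $K_j$ | $(d_i,r)$ |
| $\mathsf T_i$ | $d_i$ | $K_j\cap(K_r+K_i)$ | as for the queue it stands in for |
| $\mathsf X_i$ | $d_i$ | $K_j\cap K_r$ | $d_i$ |
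| $\mathsf B_i$ | both | $K_r+K_j$ | $(d_i,d_j,r)$ |
| $\mathsf M$ | both | $K_r$ | $(d_1,d_2)$ |

An operation takes the first entry of one or two queues, called its *operands*, and transmits their sum $c$. Each operand then departs or stays according to Table I, whatever the operation. New entries arrive according to Table II.

The queue $\mathsf T_i$ needs no operations of its own. An entry $t$ of $\mathsf T_i$ lies in $K_j$, so it can stand in for an entry of $\mathsf S_i$. It is also congruent modulo $K_i$ to some $a\in K_r$. After exchanging $t$ for $a$, it can therefore stand in for an entry of $\mathsf A_i$. A stand-in that does not depart remains in $\mathsf T_i$ as $t$. Bracketed queues in Table II mark the operations that use stand-ins.

**Table II. The operations.** In rows 5 and 7, the arrivals to $\mathsf X_i$ apply to both pairs $(i,j)$.

| Row | Operands | Frequencies | Arrivals | Serves |
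|---|---|---|---|---|
| 1 | $\mathsf E_i$ | $s^i_{\rm UC}$ | $\mathsf A_i$ on $\bar d_i\bar d_jr$; $\mathsf S_i$ on $\bar d_id_j\bar r$; $\mathsf X_i$ on $\bar d_id_jr$ | $d_i$ |
| 2 | $\mathsf A_i$ | $w^{h,i}_{\rm UC}$; $w^{h,(i)}_{\rm DT}$ [$\mathsf T_i$] | $\mathsf X_i$ on $\bar d_id_j$ | $d_i$ |
| 3 | $\mathsf S_i$ | $s^i_{\rm DX}$; $s^{(i)}_{\rm DX}$ [$\mathsf T_i$] | $\mathsf X_i$ on $\bar d_ir$ | $d_i$ |
| 4 | $\mathsf X_i$ | $w^{h,[i]}_{\rm DT}$ | none | $d_i$ |
| 5 | $\mathsf M$ | $w^h_{\rm RC}$; $w^h_{\rm XT}$ | $\mathsf X_i$ on $\bar d_id_j$ | both |
| 6 | $\mathsf B_i$ | $s^i_{\rm RC}$ | $\mathsf M$ on $\bar d_i\bar d_jr$; $\mathsf S_i$ on $\bar d_id_j\bar r$; $\mathsf X_i$ on $\bar d_id_jr$; $\mathsf T_j$ on $d_i\bar d_j\bar r$; $\mathsf X_j$ on $d_i\bar d_jr$ | both |
| 7 | $\mathsf S_1,\mathsf S_2$ | $s_{{\rm CX};1}$; $s_{{\rm CX};2}$ [$\mathsf T_2$]; $s_{{\rm CX};3}$ [$\mathsf T_1$]; $s_{{\rm CX};4}$ [$\mathsf T_1,\mathsf T_2$] | $\mathsf M$ on $\bar d_1\bar d_2r$; $\mathsf X_i$ on $\bar d_id_jr$ | both |
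| 8 | $\mathsf S_i,\mathsf X_j$ | $s_{{\rm CX};4+i}$; $s_{{\rm CX};6+i}$ [$\mathsf T_i$] | $\mathsf X_i$ on $\bar d_ir$ | both |
| 9 | $\mathsf X_1,\mathsf X_2$ | $w^h_{\rm CX}$ | none | both |
| 10 | $\mathsf A_j,\mathsf E_i$ | $s^i_{\rm PM1}$ | $\mathsf M$ on $(d_i,d_jr)$; $\mathsf B_i$ on $\bar d_id_j\bar r$; $\mathsf A_i$ on $\bar d_i\bar d_jr$ | neither |
| 11 | $\mathsf A_i,\mathsf S_j$ | $s^i_{\rm PM2}$ | $\mathsf M$ on $\bar d_id_j$; $\mathsf X_j$ on $(d_id_j,\bar d_jr)$ | $d_i$ |
| 12 | $\mathsf A_i,\mathsf S_i$ | $s^i_{{\rm SX};1}$; $s^i_{{\rm SX};2}$ [$\mathsf T_i$ for $\mathsf S_i$]; $s^i_{{\rm SX};3}$ [$\mathsf T_i$ for $\mathsf A_i$] | $\mathsf T_i$ on $d_i\bar d_j\bar r$; $\mathsf X_i$ on $(d_j,r)$; a second $\mathsf X_i$ on $\bar d_id_jr$ | $d_i$ |

The relay transmits only in rows 2, 4, 5 and 9. There the operands lie in $K_r$, so the transmission is allowed, and all events involve only the destinations.

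**Lemma 1** (Queue invariance). *Suppose (I1) and (I2) hold before an operation whose queues are non-empty. For every reception status, the arriving vectors can be chosen so that (I1) and (I2) hold afterwards. The number of requests of a destination falls by one if the operation serves it and it hears, and is otherwise unchanged.*

*Proof.* We treat three families of operations.

*One operand (rows 1–6).* A destination that requests $c$ and hears it drops the request. If $c$ departs while still requested, we file $c$ itself in the listed queue. In every case but one, the nodes that must know $c$ either knew it already or have just heard it. The exception is the move from $\mathsf B_i$ to $\mathsf T_j$. There $c\in K_r+K_j$ by (I1), and $d_i$ has just heard $c$, so $c\in K_i\cap(K_r+K_j)$.

*Two overheard operands (rows 7–9).* Here $c=x_1+x_2$, where $x_i$ is requested by $d_i$ and lies in $K_j$. Thus $c-x_i\in K_i$, and a destination that hears $c$ drops its request. The only other departures are from $\mathsf S_1$ or $\mathsf S_2$, when $r$ hears.

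- In row 8 the relay knows $x_j$, so it learns $x_i$, which goes to $\mathsf X_i$.
- In row 7 each remaining request is exchanged for $c\in K_r$. If both remain, $c$ goes to $\mathsf M$. If only that of $d_i$ remains, then $d_j$ has heard $c$, which goes to $\mathsf X_i$.

*Mixing with a vector known to the relay (rows 10–12).* Here $c=a+y$, where $a\in K_r$ is the first operand. If the relay hears, it learns $y$. If a destination hears, it may exchange either of $a,y$ for the other.

- In row 10, $d_j$ requests $a$ and $d_i$ requests $y$. If $d_i$ hears, it exchanges $y$ for $a$, which goes to $\mathsf M$. If $d_j$ hears and $d_i$ does not, $d_j$ exchanges $a$ for $y$. Then $y=c-a\in K_j+K_r$ goes to $\mathsf B_i$, or to $\mathsf M$ if $r$ heard. If only $r$ hears, $y$ goes to $\mathsf A_i$.
- In row 11, $d_i$ requests $a$ and $d_j$ requests $y\in K_i$. If $d_i$ hears, it learns $a$ and drops that request. If $d_j$ hears, it exchanges $y$ for $a$, which goes to $\mathsf X_j$ if $d_i$ heard and to $\mathsf M$ if not. If $r$ hears and $d_j$ does not, $y$ goes to $\mathsf X_j$.
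- In row 12, $d_i$ requests both $a$ and $y\in K_j$. So $a$ qualifies for $\mathsf X_i$ if $d_j$ hears, and $y$ qualifies if $r$ hears. If $d_i$ does not hear, the qualifying operands move to $\mathsf X_i$. If $d_i$ hears, it keeps only one of the two requests. It keeps a qualifying one in $\mathsf X_i$ if there is one. Otherwise it keeps $y=c-a\in K_j\cap(K_i+K_r)$ in $\mathsf T_i$. ∎

### C. The Correctness Proof

For a queue $\mathsf Q$, compute for each operation the expected number of arrivals minus departures in one slot. Weight these by the frequencies, and call the sum the *drift* $\Delta(\mathsf Q)$. By Lemma 1 and the last column of Table II, the left side of (D) is the corresponding weighted rate at which $d_i$ drops requests.

**Lemma 2.** *The conditions of Groups 2–5 give $\Delta(\mathsf E_i)\ge-R_i$ for $i=1,2$, and $\Delta(\mathsf Q)\ge0$ for every other queue.*

*Proof.* The queue $\mathsf E_i$ has no arrivals, and its departures form the right side of (E). For each other queue, the arrivals form the left side of the inequality below and the departures form its right side.

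| Queue | Inequality | Arrivals from rows | Departures in rows |
|---|---|---|---|
| $\mathsf A_i$ | (A) | 1, 10 | 2, 10–12 |
| $\mathsf B_i$ | (B) | 10 | 6 |
| $\mathsf M$ | (M) + (X0) | 6, 7, 10, 11 | 5 |
| $\mathsf S_i$ | (S) | 1, 6 | 3, 7, 8, 11, 12 |
| $\mathsf T_i$ | (T) | 6, 12 | 2, 3, 7, 8, 12 |
| $\mathsf X_i$ | (X) | 1–3, 5–8, 11, 12 | 4, 8, 9 |

Only row 12 needs any rewriting. Its arrivals to $\mathsf X_i$ have mean
$$p_s(d_j,r)+p_s(\bar d_id_jr)=p_s(d_j)+p_s(r)-p_s(d_id_jr).$$
In (T), the arrivals due to $s^i_{{\rm SX};2}$ and $s^i_{{\rm SX};3}$ are subtracted from their departures, using
$$
\begin{aligned}
p_s(d_i,r)-p_s(d_i\bar d_j\bar r)&=p_s(d_id_j,r),\\
p_s(d_i,d_j)-p_s(d_i\bar d_j\bar r)&=p_s(d_ir,d_j).
\end{aligned}
$$
∎

*Proof of Proposition 2.* Conditions (E)–(D) are homogeneous in the rates and frequencies. Scaling all of these by a factor just below 1 therefore reduces the case $\tau=1$ to the case $\tau<1$. Assume $\tau<1$, fix a positive integer $m$, and let $n\to\infty$.

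*Schedule.* Place the $nR_i$ unit vectors of $\Omega_i$ in $\mathsf E_i$, and add $\lceil 2n/m\rceil$ zero vectors to every queue. Then (I1) and (I2) hold. Run $m$ rounds. In each round, perform each operation of frequency $x$ in $\lfloor nx/m\rfloor$ consecutive slots. Declare failure if a required queue is empty.

*No queue empties.* The changes in queue lengths prescribed by the tables are bounded, and they depend only on the operation and the current reception status. Apply the weak law of large numbers to the $44m$ batches of slots. With probability tending to one, the prescribed change of each queue $\mathsf Q$ in each round is $n\Delta(\mathsf Q)/m+o(n)$.

On this event, by Lemma 2, each round starts with at least $2n/m-o(n)$ entries in every queue. A round has at most $n/m$ slots, and a slot takes at most one entry from each queue. By induction on the rounds, no failure occurs.

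*Few requests remain.* The requests of $d_i$ occupy eight queues, so they initially number $nR_i+8\lceil2n/m\rceil$. By (D) and the same law of large numbers, at least $nR_i-o(n)$ are dropped. With probability tending to one, at most $17n/m$ remain after the rounds, which take at most $\tau n$ slots. By (I2), delivering these vectors lets $d_i$ decode.

*Clean-up.* Call $d_i$ *reachable* if $p_s(d_i)>0$ or $p_s(r)p_r(d_i)>0$. If $d_i$ is not reachable, then $K_i=\{0\}$ almost surely, and (I2) gives $R_i\le17/m$. As $m$ is arbitrary, $R_i=0$ and $d_i$ needs nothing.

A reachable destination can be sent any vector by retransmission, either directly or through the relay. The mean number of slots needed is at most a constant $C>0$ that depends only on the channel. With probability tending to one, the remaining requests, at most $34n/m$ in all, are delivered within $35Cn/m$ slots. Choosing $m\ge35C/(1-\tau)$ keeps the total within $n$ slots. ∎

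## V. Conclusion

The inner bounds of Han and Wang follow from one subspace condition per queue, one span invariant, and the law of large numbers. Their outer bound needs only a dimension count and the inclusions among fifteen subspaces. We have not changed either region, and we do not close the gap between them.

## Appendix A: The Coding Types

Monotonicity of the first seven bits means
$$b_1\le b_3\le b_6,\qquad b_2\le b_4\le b_7,\qquad \max(b_1,b_2)\le b_5\le\min(b_6,b_7).$$
As in [1], write $b_1b_2b_3b_4$ as a hexadecimal digit and $b_5b_6b_7$ as an octal digit. The 18 solutions are

00, 01, 02, 03, 07, 11, 13, 17, 22, 23, 27, 33, 37, 57, 77, A7, B7, F7.

A monotone 15-bit string is either $(u,v,0)$, where $u\le v$ bitwise are two of these solutions, or $(u,\mathrm{F7},1)$. For $u$ in the order above, the numbers of choices of $v$ are

18, 15, 15, 13, 9, 9, 8, 6, 9, 8, 6, 5, 4, 3, 2, 3, 2, 1,

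which sum to 136. Hence $|\mathcal F_r|=18$ and $|\mathcal F_s|=154$. These are exactly the strings listed in [1, App. A].

## Appendix B: The Statements as Printed in [1]

**1) The index in (3).** The printed outer bound has $y_8=y_{11}$ where we have $y_8=y_{10}$. The printed equality cannot be intended. Suppose $d_1$ always hears $s$, while $d_2$ and $r$ hear nothing. Then $(R_1,R_2)=(1,0)$ is achievable, but (2) and $y_{12}=R_1+R_2$ force $y_8\ge y_{12}=1$ and $y_{11}=0$.

**2) The index in (D).** Let $\mu_i$ be the left side of (D). The printed condition is
$$\mu_i+(s^j_{\rm PM2}-s^i_{\rm PM2})\,p_s(d_i)\ge R_i, \tag{4}$$
although Table II of [1] credits $s^i_{\rm PM2}$ to $d_i$, as we do. We show that (4) for both pairs, together with Groups 2–5, implies (D).

The drifts of the eight queues holding requests of $d_i$ sum to $-\mu_i$. Lemma 2 thus gives $\mu_i\le R_i$ for $i=1,2$. Now (4) implies (D) unless $s^j_{\rm PM2}>s^i_{\rm PM2}$ and $p_s(d_i)>0$. In that case the right side of (S) is positive, so $p_s(d_j)>0$. Then (4) with $i$ and $j$ swapped gives $\mu_j>R_j$, a contradiction. Proposition 2 therefore holds with either form of (D).

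**3) The case $\tau=1$.** The statement of [1, Prop. 3] says "LNC-achievable" also when $\tau=1$. There it must be read as membership in the capacity region, which is what Proposition 2 proves. For example, suppose $p_s(d_1)=1/2$, while $d_2$ and $r$ hear nothing. Then $s^1_{\rm UC}=1$, with all other variables zero, satisfies every condition for $(R_1,R_2)=(1/2,0)$. Yet the probability that $d_1$ hears at least $n/2$ of $n$ transmissions tends to $1/2$.
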